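# SCORING NOMINAL RESPONSES IN RESTRICTED LATENT CLASS MODELS: IDENTIFIABILITY AND INDUCED INTERACTIONS

Claude

*Autonomous unpublished manuscript*

Nominal responses are often collapsed into two scores before a restricted latent class model (RLCM) is fitted. We ask what collapsing does to a multinomial logit item with $M$ options and only main effects of $K$ binary attributes. We find a sharp threshold at $M\approx 2^K/K$ as $K$ grows. If $M\le(1-\varepsilon)2^K/K$, then for every binary scoring rule and almost all coefficients, the success probabilities of the $2^K$ attribute profiles determine all option probabilities, up to relabeling within the two score groups. If $M\ge(1+\varepsilon)2^K/K$, this fails for every rule, and a suitable rule reproduces every table of success probabilities in $(0,1)$ exactly, whatever its interactions. A rule with one correct option needs $2^{K-1}+1$ options to do the same. We also give results for small items. Four options scored two against two reproduce every item on three attributes, and a DINA item can be approximated with one correct option if and only if $M\ge K+1$.

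**Key words:** restricted latent class models, nominal response data, scoring, interaction effects, identifiability.

## 1. Introduction

Multiple choice tests and forced-choice inventories produce nominal responses, but analysts often keep only one binary score per item. An answer is marked right or wrong, or the options of an inventory are pooled into two scales. The scores are then analyzed with a binary restricted latent class model (RLCM), such as the DINA model (Junker & Sijtsma, 2001), the log-linear cognitive diagnosis model (Henson et al., 2009), or the G-DINA model (de la Torre, 2011). An interaction in such a model is usually read as evidence that attributes act jointly.

Other models describe the options themselves (Bock, 1972; de la Torre, 2009). Liu and Culpepper (2024) proposed a nominal RLCM in which every option has its own multinomial logit coefficients, and a binary array $\boldsymbol\Delta$ records which main effects and interactions are active. Their identifiability proof passes to binary items through a collapsing matrix. Their application is an inventory whose four options can be pooled two against two into left and right preference scales. The multinomial logit family is not closed under pooling (Cramer & Ridder, 1991), so collapsing need not preserve $\boldsymbol\Delta$. This leads to the question of this paper. *If the options have no interactions, which interactions can scoring create, and when can the options be recovered from them?*

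Existing results answer this question when one score group contains a single option. The odds are then a sum of product tensors. Montúfar (2013) determined how many terms represent every positive table, and Massarenti and Mella (2024, Theorem 1.8) give generic uniqueness nearly up to the parameter count. When both groups contain several options, the odds are a *quotient* of two such sums. Neither sum is observed, so these results and Kruskal's (1977) theorem do not apply directly. The logit is a difference of log-sum-exp functions, a class that Calafiore et al. (2020) showed to be a universal approximator on compact convex sets. Lee and Jo (2026) discuss the coarsening of nominal states in item response theory. To our knowledge, neither the uniqueness of the quotient nor the number of options it needs for exact representation has been determined.

We settle both questions to first order in $K$, for main-effects items and two score groups. The same number, $2^K/K$, is the threshold for both. Throughout, the success probabilities of the attribute profiles are taken as given, and identifiability is generic in the space where all main effects are free.

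The paper has five further sections. Section 2 introduces scored nominal items. Section 3 gives the identifiability conditions, and Section 4 determines when scoring can create arbitrary interactions. Section 5 treats items of the size found in diagnostic tests, and Section 6 concludes. Proofs are in the Appendix.

## 2. Overview of Scored Nominal Items

### 2.1. Main-Effects Items

Consider one item with options $m=0,\ldots,M-1$. Let $\boldsymbol\alpha\in\{0,1\}^K$ list the attributes that the item measures. A *main-effects item* has option probabilities

$$\theta_m(\boldsymbol\alpha)=\frac{\exp\eta_m(\boldsymbol\alpha)}{\sum_{m'}\exp\eta_{m'}(\boldsymbol\alpha)},\qquad \eta_m(\boldsymbol\alpha)=\beta_{0m}+\sum_{k=1}^K\beta_{km}\alpha_k .\tag{1}$$

This is the nominal RLCM with every interaction entry of $\boldsymbol\Delta$ set to zero. Subtracting one affine function from all $\eta_m$ leaves (1) unchanged, so any option can serve as the reference. With $\eta_0=0$, the coefficients form a vector $\boldsymbol B\in\mathbb R^{(M-1)(K+1)}$.

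### 2.2. Scoring Rules

**Definition 1.** A *scoring rule* is a nonempty proper subset $G$ of the options. Options in $G$ are *keys*, and the others are *distractors*. The *scored table* is $p(\boldsymbol\alpha)=\sum_{m\in G}\theta_m(\boldsymbol\alpha)$.

The odds of the scored item are

$$\frac{p}{1-p}=\frac ND,\qquad N=\sum_{m\in G}e^{\eta_m},\quad D=\sum_{m\notin G}e^{\eta_m}.\tag{2}$$

The coefficients of the scored item as a binary RLCM are those of the multilinear expansion of $\operatorname{logit}p$.

**Example 1.** Let $K=2$ and $M=3$, with one key. Give the two distractors odds $2\cdot20^{-\alpha_1}$ and $2\cdot 20^{-\alpha_2}$ against the key, so that each attribute suppresses one distractor. The profiles $00,10,01,11$ succeed with probabilities $0.20,\ 0.32,\ 0.32,\ 0.83$, and

$$\operatorname{logit}p\approx-1.39+0.64\alpha_1+0.64\alpha_2+1.71\alpha_1\alpha_2 .$$

The scored item looks conjunctive, although no option has an interaction.

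## 3. Identifiability Issue

### 3.1. Generic Identifiability

We follow Allman et al. (2009) in allowing a null set of exceptions. The competing item may have fewer options or a different number of keys.

**Definition 2.** The options are *generically identifiable from the scores* for $(K,M,G)$ if the following holds for Lebesgue almost every $\boldsymbol B$. Suppose a main-effects item with $M'\le M$ options, probabilities $\theta'_m$ and scoring rule $G'$ has the same scored table. Then $M'=M$, and there is a permutation $\sigma$ of the options with $\sigma(G)=G'$ and $\theta'_{\sigma(m)}=\theta_m$ for all $m$.

**Remark 1.** In a test, $p$ must first be identified from the scored responses, together with the attribute labels. Strict identifiability conditions for binary RLCMs address that step (e.g., Xu, 2017). Definition 2 concerns the step from $p$ to the options.

### 3.2. Identifiability Conditions

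**Theorem 1.** (Generic Identifiability) *Suppose that one of the following conditions holds:*

*(C1) $K\ge6$ and $M-1\le 2^{K-1}/K$;*

*(C2) for some integer $t\ge1$ with $K-2t\ge5$,*

$$M-1\le t\,4^t\left\lfloor\frac{2^{K-2t}}{(t+1)(K+1)}\right\rfloor .$$

*Then the options are generically identifiable from the scores for every scoring rule $G$.*

**Remark 2.** For $K\geq 9$ and $t=\lfloor K/4\rfloor$, the bound in (C2) is $(1-O(1/K))\,2^K/(K+1)$. The table has $2^K$ entries, so $M-1\le 2^K/(K+1)$ is necessary. Condition (C2) is therefore asymptotically optimal.

**Remark 3.** For a single key, the tensor result of Massarenti and Mella (2024) covers the somewhat larger range $M-1<\lfloor 2^K/(K+1)\rfloor$. The new case in Theorem 1 is that of several keys and several distractors. There one must exclude replacing $(N,D)$ by $(gN,gD)$, where $g$ is any positive function other than the exponential of an affine function.

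## 4. Interactions Induced by Scoring

**Definition 3.** A scoring rule on $M$ options is *universal* for $K$ attributes if every function $p:\{0,1\}^K\to(0,1)$ is the scored table of a main-effects item under that rule.

Universality survives the addition of keys or distractors, because an option can be split into two equally likely ones. The single-key case is a restatement of known work.

**Proposition 1.** (Montúfar, 2013) *A rule with one key is universal if and only if $M\ge2^{K-1}+1$.*

Several keys reduce this number by a factor of order $K$. Let $\kappa(n)$ be the least number of Hamming balls of radius one that cover $\{0,1\}^n$. Kabatyanskii and Panchenko (1988) proved that

$$\kappa(n)=(1+o(1))\,2^n/n .\tag{3}$$

**Theorem 2.** (Universality) *Let $K\ge1$.*

*(a) For every integer $0\le a<K$, there is a universal rule with $M=(2^a+1)\kappa(K-a)$ options. For $a=0$, half of these options are keys.*

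*(b) The rule with $K+1$ keys and $2\kappa(K)$ distractors is universal.*

Part (a) attains the parameter count asymptotically. Part (b) comes within a factor of about two with only $K+1$ keys. Together, Theorems 1 and 2 give the threshold.

**Corollary 1.** (Sharp Threshold) *Fix $\varepsilon\in(0,1)$. The following statements hold for all sufficiently large $K$.*

*(a) If $M\le(1-\varepsilon)2^K/K$, then the options are generically identifiable from the scores for every rule. The attainable tables form a null set.*

*(b) If $M\ge(1+\varepsilon)2^K/K$, then the options are generically identifiable for no rule, and some rule is universal.*

Table 1 shows the bounds for several $K$. The fourth column uses the Hamming codes, for which $\kappa(3)=2$, $\kappa(7)=16$ and $\kappa(15)=2048$.

**Table 1.** Numbers of options.

| $K$ | Identifiable up to (Theorem 1) | $\lfloor 1+2^K/(K+1)\rfloor$ | Universal from (Theorem 2a) | Universal from (one key) |
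|---|---|---|---|---|
| 3 | – | 3 | 4 | 5 |
| 6 | 6 | 10 | 18 | 33 |
| 10 | 52 | 94 | 144 | 513 |
| 18 | 10,241 | 13,798 | 18,432 | 131,073 |

## 5. Implications for Diagnostic Tests

Most diagnostic items have four or five options and measure few attributes. For such items, universality is the relevant result.

**Corollary 2.** *Consider a binary RLCM with response probabilities in $(0,1)$ in which each item measures at most three attributes. Its response distribution equals the score distribution of a main-effects nominal RLCM with the same class probabilities, in which each item depends only on the same attributes. One may take four options per item with two keys, or five options with one key.*

Thus no amount of scored data from such a test can establish an interaction at the level of the options. For three attributes, four is the least possible number of options. Indeed, three options leave a single key or a single distractor, and Proposition 1 applies to $p$ or to $1-p$.

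With one key and more attributes, the number of options does impose a simple restriction. Let $f=\operatorname{logit}p$, and let $\boldsymbol\alpha^k$ denote $\boldsymbol\alpha$ with attribute $k$ switched. Define

$$I_{kl}(\boldsymbol\alpha)=f(\boldsymbol\alpha^{kl})-f(\boldsymbol\alpha^k)-f(\boldsymbol\alpha^l)+f(\boldsymbol\alpha).$$

At $\boldsymbol\alpha=\boldsymbol 0$ this is the usual two-way interaction coefficient. A DINA table equals $p_1$ at $\boldsymbol\alpha=\boldsymbol 1$ and $p_0$ elsewhere, where $0<p_0<p_1<1$.

**Proposition 2.** *Consider main-effects items with one key.*

*(a) If, at some profile $\boldsymbol\alpha$, $I_{kl}(\boldsymbol\alpha)>0$ for all pairs from a set of $s$ attributes, then $M\ge s+1$.*

*(b) A DINA table on $K$ attributes is a limit of scored tables of such items with $M$ options if and only if $M\ge K+1$.*

A conjunctive item can therefore be imitated with one distractor per attribute, and with no fewer.

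## 6. Discussion

Scoring converts differences among options into interactions among attributes. Below the threshold, these interactions generically determine the options that were merged. Above it, a suitable rule can produce any interactions at all. Substantive claims about conjunctive processes are therefore better examined with option-level data when those data exist.

The results have several limits. The threshold is asymptotic, and Table 1 leaves gaps at finite $K$. Theorem 1 is generic in the full main-effects space, so it makes no claim for a sparser $\boldsymbol\Delta$. It also says nothing about the sample size needed for recovery. Partial credit scoring and options with their own interactions remain to be studied.

## Appendix A. Proof of Theorems

### Preliminary Results

Put $n=2^K$ and $r=M-1$. We identify $\mathbb C^n=(\mathbb C^2)^{\otimes K}$ with the functions on $\{0,1\}^K$, multiplied pointwise. Let $V$ be the space of complex affine functions, and let $X=\{e^v:v\in V\}\cong(\mathbb C^*)^{K+1}$. For a subspace $U$, let $UV$ be the span of the products $uv$. "General" means outside a proper Zariski closed set.

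For a product tensor $z=z^1\otimes\cdots\otimes z^K$ with nonzero factors, define the tangent space

$$T_z=\sum_{k}z^1\otimes\cdots\otimes z^{k-1}\otimes\mathbb C^2\otimes z^{k+1}\otimes\cdots\otimes z^K .$$

It has dimension $K+1$, and $T_z=zV$ for $z\in X$. We use the following theorem, in the form given by Terracini's lemma.

**Theorem 3.** (Catalisano et al., 2011) *If $L\ge5$ and $h(L+1)\le2^L$, then the tangent spaces at $h$ general product tensors in $(\mathbb C^2)^{\otimes L}$ form a direct sum.*

Product tensors span the whole space. Hence, if $h(L+1)+h'\le2^L$, the sum stays direct when we add the lines through $h'$ further general product tensors.

The next lemma recovers the span of the points from the span of their tangent spaces. Its proof specializes points to faces of the cube, a standard device for secant varieties (e.g., Abo et al., 2009).

**Lemma 1.** *Assume (C1) or (C2). For general $z_1,\ldots,z_r\in X$, the sum $\mathcal T=\sum_iz_iV$ is direct, and*

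$$\{w\in\mathbb C^n:wV\subseteq\mathcal T\}=\operatorname{span}(z_1,\ldots,z_r).$$

*Proof.* Allow arbitrary product tensors, and put $\mathcal T=\sum_iT_{z_i}$. Let $E_k$ be multiplication by $\alpha_k$, and let

$$\mathcal U=\{w\in\mathcal T:E_kw\in\mathcal T\text{ for all }k\}.$$

The space $\mathcal U$ contains every $z_i$. Directness of $\mathcal T$ is an open condition. Where it holds, $\dim\mathcal U$ is upper semicontinuous. It therefore suffices to find one configuration with $\mathcal T$ direct and $\mathcal U=\operatorname{span}(z_i)$. Both properties pass to subconfigurations, so we may take $r$ as large as (C1) or (C2) allows.

*Step 1: a sufficient condition.* Let $W_{z,k}$ be the tensor product of $\mathbb C^2$ in position $k$ with the tangent space of the other $K-1$ factors. It has dimension $2K$ and contains $T_z$ and $E_kT_z$. Call an attribute $k$ *usable on* $S\subseteq\{1,\ldots,r\}$ if:

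(i) both entries of $z_i^k$ are nonzero for $i\in S$, and $z_i^k$ is a coordinate vector for $i\notin S$;

(ii) the sum $\sum_{i\in S}W_{z_i,k}+\sum_{i\notin S}T_{z_i}$ is direct.

Suppose $k$ is usable on $S$. Then $\mathcal T$ is direct. Take $w=\sum_iw_i\in\mathcal U$ with $w_i\in T_{z_i}$. For $i\notin S$, the map $E_k$ preserves $T_{z_i}$ by (i). Since $E_kw\in\mathcal T$, (ii) gives $E_kw_i\in T_{z_i}$ for $i\in S$.

Fix $i\in S$ and write $z=z_i$. Complete each factor $z^l$ to a basis $z^l,\tilde z^l$. Let $z^{(l)}$ and $z^{(k,l)}$ be the tensors obtained by replacing the indicated factors with their complements. Write $w_i=c_0z+\sum_lc_lz^{(l)}$. By (i), $E_kz^k=\lambda z^k+\mu\tilde z^k$ with $\mu\ne0$, so

$$E_kw_i\equiv\mu\sum_{l\ne k}c_lz^{(k,l)}\pmod{T_z}.$$

Hence $c_l=0$ for all $l\ge1$ with $l\neq k$. If a second attribute is usable on a set containing $i$, then $w_i\in\mathbb Cz_i$. It is thus enough to find a configuration in which every index is covered by two usable attributes.

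*Step 2: condition (C1).* Take general points. Theorem 3 with $L=K-1$ shows that attributes 1 and 2 are usable on the whole index set.

*Step 3: condition (C2).* Put $q=\lfloor2^{K-2t}/((t+1)(K+1))\rfloor$. Create $q$ points for each pair $(g,y)$, where $g\in\{1,\ldots,t\}$ is a *group* and $y\in\{0,1\}^{2t}$. For such a point, fix the factor in each position $l\le2t$, other than $2g-1$ and $2g$, to be the coordinate vector $e_{y_l}$. Leave all other factors free. This defines an irreducible family of configurations of $t4^tq$ points.

We claim that, for a general member, each $k\in\{2g-1,2g\}$ is usable on group $g$. Condition (i) is clear. Condition (ii) is open, so we check it at one member. Specialize the two remaining positions among the first $2t$ to $e_{y_l}$ as well. Each point becomes $e_y\otimes s$, where $s$ is a general product tensor in $(\mathbb C^2)^{\otimes(K-2t)}$.

The spaces in (ii) now split over the *layers* $e_{y'}\otimes(\mathbb C^2)^{\otimes(K-2t)}$, as follows.

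- A point outside group $g$ contributes $T_s$ to layer $y$, and $\mathbb Cs$ to each of its $2t$ neighbors.
- A point in group $g$ contributes $T_s$ to layer $y$ and to its neighbor in direction $k$. It contributes $\mathbb Cs$ to the $2(2t-1)$ other neighbors of these two layers.

Each layer receives $(t+1)q$ tangent spaces and at most $2t(t+1)q$ lines, all from different points. Their total dimension is at most

$$(t+1)q(K-2t+1)+2t(t+1)q=(t+1)q(K+1)\le2^{K-2t}.$$

By Theorem 3 and the remark after it, the sum is direct in every layer. This proves the claim and the lemma. $\square$

**Definition 4.** An $r$-dimensional subspace $U\subset\mathbb C^n$ containing the constants is *regular* if:

(R1) the multiplication map $U\otimes V\to\mathbb C^n$ is injective;

(R2) $wV\subseteq UV$ implies $w\in U$;

(R3) every $u\in U$ with $u^2\in U$ is constant.

Choose the reference option $0$ among the distractors, and complexify the model by taking $x_m=e^{\eta_m}\in X$ with $x_0=1$. Let $\mathcal P_G\subset X^r$ be the open set on which $N$ and $D$ have no zero entry. Define

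$$u_m=x_m/N\quad(m\in G),\qquad u_m=x_m/D\quad(m\notin G),\qquad U=\operatorname{span}(u_0,\ldots,u_r).$$

For real parameters, $u_m$ is the probability of option $m$ given its score. The $u_m$ sum to $1$ within each score group, so $u_1,\ldots,u_r$ span $U$.

**Lemma 2.** *Assume (C1) or (C2). For every rule $G$, the space $U$ is regular at a general point of $\mathcal P_G$.*

*Proof.* We first note that regularity of $\operatorname{span}(1,w_2,\ldots,w_r)$ is a Zariski open condition on $(w_2,\ldots,w_r)$. Condition (R1) is a maximal rank condition. Given (R1), condition (R2) says that the kernel of $\mathbb C^n\to\operatorname{Hom}(V,\mathbb C^n/UV)$ has its least possible dimension, $r$. Failure of linear independence or of (R3) means that

$$\Big(\sum_{i\ge2}c_iw_i\Big)^2\wedge1\wedge w_2\wedge\cdots\wedge w_r=0\quad\text{for some }[c]\in\mathbb P^{r-2}.$$

This condition is closed because projective space is complete. For $r=1$, (R3) is trivial.

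Next, $\operatorname{span}(1,z_2,\ldots,z_r)$ is regular for general $z_i\in X$. Conditions (R1) and (R2) follow from Lemma 1 after dividing all points by $z_1$. For (R3), one example suffices. Take $z\in X$ with $n$ distinct values, so that $1,z,\ldots,z^{n-1}$ are independent, and put $z_i=z^{2i-3}$. A nonconstant element of the span is a polynomial in $z$ of odd degree. Its square has positive even degree at most $4r-6$. This is less than $n$, because $r\le n/(K+1)$. The square therefore lies outside the span.

Finally, number the options so that $1\in G$. Set $x_0=x_1=1$ and $x_m=\epsilon z_m$ for $m\ge2$, with general $z_m$. Then $U$ is spanned by $1$ and the functions $u_m/\epsilon$, $m\geq 2$, which tend to $z_m$ as $\epsilon\to0$. So $U$ is regular for small $\epsilon\neq0$. Since $\mathcal P_G$ is irreducible, the lemma follows. $\square$

### Proof of Theorem 1

Comparing the tangent spaces at two solutions is a familiar method for tensor identifiability (Chiantini & Ottaviani, 2012). Here it identifies only $U$. We use second derivatives to separate the score groups and then the options.

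*Step 1: reduction to regular competitors.* Let $\Phi_G=N/D:\mathcal P_G\to(\mathbb C^*)^n$, and let $Z_G$ be the Zariski closure of its image. Use the local coordinates $x_m\mapsto x_me^{v_m}$, with $v_m\in V$ and $v_0=0$. The differential of $\log\Phi_G$ is

$$(v_m)\longmapsto\sum_{m\in G}u_mv_m-\sum_{m\notin G}u_mv_m .\tag{A1}$$

Where $U$ is regular, this map is injective by (R1) and has image $UV$. Thus $Z_G$ is irreducible of dimension $r(K+1)$. The same is true for every rule $G'$ on $M$ options.

Remove from $Z_G$ its singular locus and its intersections with the following sets:

- the closures of the images of all models with fewer than $M$ options;
- the varieties $Z_{G'}$ that differ from $Z_G$;
- the closures of the images of the nonregular points of each $\mathcal P_{G'}$.

These finitely many intersections have dimension less than $r(K+1)$. The preimage of the removed set is therefore a proper Zariski closed subset of $\mathcal P_G$. It corresponds to a null set of real $\boldsymbol B$, since it lies in the zero set of a nonzero polynomial in the $e^{\beta_{km}}$.

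Fix $\boldsymbol B$ outside this null set, and consider a competitor, whose quantities we mark with primes. It has $M$ options, and both $U$ and $U'$ are regular. Moreover, $Z_{G'}=Z_G$ is smooth at the common value. So $\log\Phi_G$ and $\log\Phi_{G'}$ are local parametrizations of one complex manifold. Their tangent spaces agree, that is, $UV=U'V$. By (R2), $U=U'$.

*Step 2: an invariant quadratic map.* For $c\in\mathbb C^M$, put

$$c_+=\sum_{m\in G}c_mu_m,\qquad c_-=\sum_{m\notin G}c_mu_m,\qquad u=c_+-c_- .$$

The map $c\mapsto u$ is onto $U$, and its kernel consists of the constant vectors. Define

$$Q(u)=\Big(\sum_{m\in G}c_m^2u_m-c_+^2\Big)-\Big(\sum_{m\notin G}c_m^2u_m-c_-^2\Big).\tag{A2}$$

This is a difference of two conditional variances. It does not change when a constant is added to $c$, so it depends only on $u$.

Normalize $c_0=0$, and let $v,\tilde v\in V$. By (A1), the direction $(c_mv)_m$ has image $uv$. The Hessian of a log-sum-exp function is a covariance. Hence the Hessian of $\log\Phi_G$, evaluated on $(c_mv)_m$ and $(c_m\tilde v)_m$, equals $Q(u)v\tilde v$.

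By the chain rule, the Hessians of two parametrizations of one manifold agree modulo the tangent space, when evaluated on directions with the same images. So $d=Q(u)-Q'(u)$ satisfies

$$dv\tilde v\in UV\quad\text{for all }v,\tilde v\in V .$$

Taking $\tilde v=1$ and $\tilde v=\alpha_1$, (R2) gives $d\in U$ and $d\alpha_1\in U$. The element $d\otimes\alpha_1-(d\alpha_1)\otimes1$ of $U\otimes V$ multiplies out to zero, so (R1) forces $d=0$. Therefore

$$Q=Q'\quad\text{on }U.\tag{A3}$$

*Step 3: the score groups.* Let $U_+$ and $U_-$ be the spans of the $u_m$ over the keys and over the distractors. Both contain the constants. With $c_0=c'_0=0$, the formula $\rho(u)=c_+-c'_+$ defines a linear map $U\to U$ with $\rho(1)=0$.

From (A2),

$$Q(u)\equiv c_-^2-c_+^2=u^2-2uc_+\pmod U .$$

So (A3) gives $u\rho(u)\in U$ for all $u\in U$. By polarization,

$$u\rho(w)+w\rho(u)\in U\quad\text{for all }u,w\in U.\tag{A4}$$

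Consider the endomorphism that $\rho$ induces on $U/\mathbb C1$. Suppose it has a nonzero eigenvalue $\lambda$. Then $\rho(u)=\lambda u+\text{constant}$ for some nonconstant $u$, and $u\rho(u)\in U$ gives $u^2\in U$. Suppose instead that it is nilpotent and nonzero. Then there is $w$ such that $u=\rho(w)$ is nonconstant and $\rho(u)$ is constant, and (A4) gives $u^2\in U$.

Both cases contradict (R3), so $\rho(u)$ is constant for every $u$. Thus $c_+-c'_+$ and $c_--c'_-$ are always constant. It follows that $U_+=U'_+$ and $U_-=U'_-$.

*Step 4: the options.* The functions $u_m$, $m\in G$, form a basis of $U_+$. For $u=\sum_{m\in G}c_mu_m$, (A2) gives

$$Q(u)+u^2=\sum_{m\in G}c_m^2u_m .$$

By (A3), squaring the coordinates is the same operation in this basis and in the primed basis. Its polarization makes $U_+$ an algebra isomorphic to $\mathbb C^{|G|}$, whose primitive idempotents are exactly the basis vectors. The two bases therefore agree up to order.

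The same argument applies to $U_-$, with $u^2-Q(u)$ in place of $Q(u)+u^2$. Finally, $\theta_m=pu_m$ for a key and $\theta_m=(1-p)u_m$ for a distractor. This proves the theorem. $\square$

### Proof of Proposition 1

Take the key as the reference. Then $(1-p)/p$ is a sum of $M-1$ positive product functions. After normalization, it is a mixture of $M-1$ strictly positive product distributions. By Theorem 13 of Montúfar (2013), such mixtures include all strictly positive distributions on $\{0,1\}^K$ if and only if $M-1\ge2^{K-1}$. A component of weight zero can be replaced by splitting another component. $\square$

### Proof of Theorem 2

All functions are now real, and we drop the constraint $\eta_0=0$. The idea of letting one component dominate on each cell of a covering appears in Montúfar (2013), and Hamming balls are used in a related way by Montúfar et al. (2015). The chain of overlapping edges in part (a) is what removes a factor of two from the count.

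**Lemma 3.** *Suppose each option has an affine function $h_m$ with the following properties.*

*(i) At each $\boldsymbol\alpha$, a unique key $m_+(\boldsymbol\alpha)$ maximizes $h_m(\boldsymbol\alpha)$ among the keys, and a unique distractor $m_-(\boldsymbol\alpha)$ maximizes it among the distractors. The two maxima are equal.*

*(ii) The linear map $\Lambda$ that sends a family $(v_m)$ of affine functions to the table $\boldsymbol\alpha\mapsto v_{m_+(\boldsymbol\alpha)}(\boldsymbol\alpha)-v_{m_-(\boldsymbol\alpha)}(\boldsymbol\alpha)$ is onto $\mathbb R^n$.*

*Then the rule is universal.*

*Proof.* Let $R$ be a linear right inverse of $\Lambda$. For $g\in\mathbb R^n$ and $\lambda>0$, set $\eta_m=\lambda h_m+(Rg)_m$. By (i) and (2), the scored logit is $g+e_\lambda(g)$, where $e_\lambda$ is continuous and tends to zero uniformly on compact sets as $\lambda\to\infty$.

Fix a target logit $f$. For large $\lambda$, the map $g\mapsto f-e_\lambda(g)$ sends the closed unit ball around $f$ into itself. Brouwer's theorem gives a fixed point, at which the scored logit equals $f$. $\square$

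Write $d$ for Hamming distance. The distance to a vertex or an edge of a cube is an affine function. The points of a ball of radius one are affinely independent, so affine functions interpolate arbitrary values on them.

*Part (a).* Write $\boldsymbol\alpha=(y,w)\in\{0,1\}^a\times\{0,1\}^{K-a}$. Let $\mathcal C$ be the set of centers of a covering of $\{0,1\}^{K-a}$ by $\kappa(K-a)$ balls. Choose distinct numbers $\epsilon_c\in(0,1)$ for $c\in\mathcal C$. For each $w$, the quantity $\epsilon_c-d(w,c)$ has a unique maximizer $c(w)$, and $d(w,c(w))\le1$.

Let $y_1,\ldots,y_L$, with $L=2^a$, be a Hamiltonian path of the first cube. Put $F_0=\{y_1\}$, $F_L=\{y_L\}$, and $F_i=\{y_i,y_{i+1}\}$ for $0<i<L$. The options are the pairs $(i,c)$ with $0\le i\le L$ and $c\in\mathcal C$. The keys are those with $i$ even. Define

$$h_{i,c}(y,w)=-d(y,F_i)-d(w,c)+\epsilon_c .$$

The vertex $y_l$ belongs to $F_{l-1}$ and $F_l$ only. The maximizers at $(y_l,w)$ are therefore $(l-1,c(w))$ and $(l,c(w))$. One is a key and the other is a distractor, so (i) holds.

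For (ii), take functions $v_{i,c}$ that depend only on $w$. Then

$$\Lambda(v)(y_l,w)=(-1)^l\big(v_{l,c(w)}(w)-v_{l-1,c(w)}(w)\big).$$

Given a table $f$, set $v_{0,c}=0$. For $l=1,\ldots,L$ in turn, choose an affine $v_{l,c}$ that equals $v_{l-1,c}+(-1)^lf(y_l,\cdot)$ on the ball around $c$. Then $\Lambda(v)=f$, and Lemma 3 applies.

*Part (b).* Let $|\boldsymbol\alpha|=\sum_k\alpha_k$ and $\varphi=|\boldsymbol\alpha|^2/2$. For the keys, take

$$h_j=\varphi-(|\boldsymbol\alpha|-j)^2/2,\qquad j=0,\ldots,K.$$

These functions are affine. Their maximum is $\varphi$, attained only at $j=|\boldsymbol\alpha|$.

Take a covering of $\{0,1\}^K$ by $\kappa(K)$ balls. For each center $c$, with $j=|c|$, introduce two distractors with the affine functions

$$\varphi-\tfrac12(|\boldsymbol\alpha|-j)(|\boldsymbol\alpha|-j-1)-\sum_{k:c_k=1}(1-\alpha_k),\qquad
\varphi-\tfrac12(|\boldsymbol\alpha|-j)(|\boldsymbol\alpha|-j+1)-\sum_{k:c_k=0}\alpha_k .$$

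Both are at most $\varphi$. The first equals $\varphi$ exactly on $c$ and its upper neighbors. The second equals $\varphi$ exactly on $c$ and its lower neighbors. These contact sets cover the cube.

Assign each profile to one contact set that contains it. For each distractor, choose an affine function that is $0$ on its assigned profiles and $-1$ on the rest of its contact set. Add a small positive multiple of this function to the function above. The result is at most $\varphi$, with equality exactly on the assigned profiles. This gives (i). The profiles assigned to any one distractor are affinely independent, so (ii) holds with $v_m=0$ for the keys. $\square$

### Proof of Corollaries 1 and 2

For Corollary 1(a), use Theorem 1 with $t=\lfloor K/4\rfloor$. Since $(M-1)(K+1)<2^K$ for large $K$, the smooth map $\boldsymbol B\mapsto p$ has a null image under each of the finitely many rules.

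For Corollary 1(b), take $a=\lceil\log_2K\rceil$ in Theorem 2(a). By (3),

$$(2^a+1)\kappa(K-a)=(1+2^{-a})(1+o(1))\frac{2^K}{K-a}=(1+o(1))\frac{2^K}{K},$$

and splitting options gives every larger $M$. Also, $(M-1)(K+1)>2^K$. Under any rule, the analytic map $\boldsymbol B\mapsto p$ has locally constant rank outside a null set, and its fibers there have positive dimension. Distinct $\boldsymbol B$ give distinct option probabilities, so identifiability fails.

For Corollary 2, apply Theorem 2(a) with $a=0$, or Proposition 1, to each item on its own attributes. Split options where needed. Conditional independence then gives equality of the joint distributions. $\square$

### Proof of Proposition 2

(a) We may assume $s\ge2$. Take the key as the reference, so that $f=-\log D$. Give distractor $m$ the probability $e^{\eta_m(\boldsymbol\alpha)}/D(\boldsymbol\alpha)$. On the distractors, define the random variables $\xi_k(m)=e^{\eta_m(\boldsymbol\alpha^k)-\eta_m(\boldsymbol\alpha)}$. Since each $\eta_m$ is affine,

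$$I_{kl}(\boldsymbol\alpha)=-\log\frac{\mathbb E[\xi_k\xi_l]}{\mathbb E[\xi_k]\,\mathbb E[\xi_l]} .$$

Thus $I_{kl}(\boldsymbol\alpha)>0$ if and only if $\operatorname{Cov}(\xi_k,\xi_l)<0$. The centered variables lie in a Euclidean space of dimension $M-2$. It is classical that such a space contains at most $M-1$ vectors with pairwise negative inner products. Hence $s\le M-1$.

(b) A DINA table has $I_{kl}(\boldsymbol 1)=\operatorname{logit}p_1-\operatorname{logit}p_0>0$ for all pairs. These inequalities persist for nearby tables, so (a) gives necessity.

For sufficiency, write the odds against success as $\gamma\big(1-\tau\prod_k\alpha_k\big)$, with $\gamma>0$ and $0<\tau<1$. Put $b_k=\tau^{1/K}\alpha_k+\epsilon$, with $\epsilon>0$ small enough that $0<b_k<1$. Then

$$\gamma\Big(1-\prod_{k=1}^Kb_k\Big)=\sum_{m=1}^K\gamma(1-b_m)\prod_{k<m}b_k .$$

Each summand is a positive product function, so it is the exponential of an affine function. The right side is therefore $D$ for an item with $K$ distractors. Let $\epsilon\to0$, and split distractors if $M>K+1$. $\square$

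## References

Abo, H., Ottaviani, G., & Peterson, C. (2009). Induction for secant varieties of Segre varieties. *Transactions of the American Mathematical Society, 361*, 767–792.

Allman, E. S., Matias, C., & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics, 37*, 3099–3132.

Bock, R. D. (1972). Estimating item parameters and latent ability when responses are scored in two or more nominal categories. *Psychometrika, 37*, 29–51.

Calafiore, G. C., Gaubert, S., & Possieri, C. (2020). A universal approximation result for difference of log-sum-exp neural networks. *IEEE Transactions on Neural Networks and Learning Systems, 31*, 5603–5612.

Catalisano, M. V., Geramita, A. V., & Gimigliano, A. (2011). Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *Journal of Algebraic Geometry, 20*, 295–327.

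Chiantini, L., & Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications, 33*, 1018–1037.

Cramer, J. S., & Ridder, G. (1991). Pooling states in the multinomial logit model. *Journal of Econometrics, 47*, 267–272.

de la Torre, J. (2009). A cognitive diagnosis model for cognitively based multiple-choice options. *Applied Psychological Measurement, 33*, 163–183.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika, 76*, 179–199.

Henson, R. A., Templin, J. L., & Willse, J. T. (2009). Defining a family of cognitive diagnosis models using log-linear models with latent variables. *Psychometrika, 74*, 191–210.

Junker, B. W., & Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement, 25*, 258–272.

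Kabatyanskii, G. A., & Panchenko, V. I. (1988). Unit sphere packings and coverings of the Hamming space. *Problems of Information Transmission, 24*, 261–272.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications, 18*, 95–138.

Lee, S., & Jo, J. (2026). Microstate response model: A unified IRT framework from latent nominal states to a theory of tests. arXiv:2611.21164.

Liu, Y., & Culpepper, S. A. (2024). Restricted latent class models for nominal response data: Identifiability and estimation. *Psychometrika, 89*.

Massarenti, A., & Mella, M. (2024). Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.

Montúfar, G. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika, 49*, 23–39.

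Montúfar, G., Ay, N., & Ghazi-Zahedi, K. (2015). Geometry and expressive power of conditional restricted Boltzmann machines. *Journal of Machine Learning Research, 16*, 2405–2436.

Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics, 45*, 675–707.
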